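# THE EXACT PRICE OF ORDERING QUANTIZATION AND SPARSITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sparsifying before quantizing ($\mathbf S\to\mathbf Q$) is known to be no worse in $L_p$ error than the reverse order ($\mathbf Q\to\mathbf S$) when the whole tensor is rounded to the nearest point of one symmetric max-scaled grid. We replace this inequality with sharp two-sided bounds for much larger classes of quantizers. For rounding to nearest on any grids that contain zero and are unchanged by pruning, the error of $\mathbf Q\to\mathbf S$ lies between $2^{-1/p}$ and $\Gamma_p$ times that of $\mathbf S\to\mathbf Q$, where $\Gamma_2=1+\sqrt2$ and $\Gamma_1=\Gamma_\infty=3$. We also find the optimal constants for arbitrary rounding, for codebooks refitted after pruning, and for quadratic losses with a general Hessian. We then ask whether the gap can be repaired. No deterministic rule that sees only the quantized tensor improves on $\Gamma_p$. To come within a factor $1+\varepsilon$ of $\mathbf S\to\mathbf Q$ at every sparsity level of a tensor with $d$ entries, $\log_2\min\{\sqrt{p/\varepsilon},\,1/\varepsilon,\,d\}$ extra bits per weight are necessary and sufficient, up to an absolute additive constant.

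## 1 INTRODUCTION

Trained networks are often compressed twice before deployment. Quantization moves each weight to a small set of values, and sparsification deletes some of the weights. The two steps do not commute, so a pipeline has to choose an order.

The choice is not always free. A model may be released in quantized form and pruned later, to a sparsity level that its publisher did not know. Its users need to know how much this order can lose, and its publisher needs to know what to store to prevent the loss.

Theorem 1 of Anonymous (n.d.) shows that $\mathbf S\to\mathbf Q$ is never worse in any $L_p$ norm, provided the quantizer is naive (it rounds to nearest), symmetric, max-scaled and tensor-wise. That result does not measure the gap. It also leaves out per-channel and block-wise scales, calibrated scales and other rounding rules.

Our contributions are as follows.

- We determine the exact extremes of the ratio between the two errors for every $p$. This gives a sharp converse to the known inequality, and it shows what remains of that inequality when its four hypotheses are removed (Theorems 1 and 2).
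- We give sharp bounds for the second-order model of the loss, for every positive definite Hessian and with no smallness condition on the step size (Theorem 3).
- We find the best worst-case ratio of any pruning rule, deterministic or randomized, that sees only the quantized weights (Theorem 4).
- We determine how many bits a quantize-first format needs to match $\mathbf S\to\mathbf Q$ within a factor $1+\varepsilon$. The upper and lower bounds agree up to an absolute constant, uniformly in the norm, accuracy, bitwidth and dimension (Theorem 5).

Section 2 reviews earlier work and Section 3 fixes notation. Sections 4 and 5 treat the tensor and model levels. Section 6 studies repairs of $\mathbf Q\to\mathbf S$. Complete proofs are in the appendices.

## 2 RELATED WORKS

Harma et al. (2025) analyze both orders for max-scaled quantization and magnitude pruning. They bound the error of $\mathbf Q\to\mathbf S$ by the two individual errors plus a term that grows with the step size and the number of pruned weights. Our bounds are multiplicative and depend on neither quantity.

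The closest work is Anonymous (n.d.). Besides the $L_p$ inequality above, it gives a model-level comparison for diagonal Hessians and sufficiently fine grids. It also proposes Quantization-Aware Sparsification (QAS), which applies the mask of the original weights to the quantized weights, and suggests implementing it by storing the ranking of the weights. The pairing of exchanged coordinates and the collision argument in our Theorem 1(b) come from that paper. Kim et al. (2026) study how the preferred order changes with the strength of the two steps, under assumptions on the layer-wise errors. To our knowledge, the optimal constants and bit costs below have not been determined before.

We also use ideas from other areas. Comparing two supports on their symmetric difference is standard in the analysis of hard thresholding (Foucart, 2011). Shen & Li (2018) find the sharp $L_2$ factor by which thresholding can increase the distance to a sparse vector. In our problem the target is dense and the benchmark is the other order. The last step of our bit lower bound is a volume argument of the kind used for lossy coding of permutations (Wang et al., 2015). The geometric buckets in our upper bound resemble those of relative-error quantile summaries (Cormode et al., 2005).

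## 3 PROBLEM FORMULATION

### 3.1 Quantization

A quantizer is a map $\overline{\mathbf Q}:\mathbb R^d\to\mathbb R^d$. For weights $\mathbf w$, write $\mathbf q=\overline{\mathbf Q}(\mathbf w)$. At $\mathbf w$, the quantizer is

- *sign-preserving* if $w_iq_i\ge0$ for all $i$;
- *order-preserving* if $|w_i|\ge|w_j|$ implies $|q_i|\ge|q_j|$;
- *faithful* if $|w_i-q_i|\le|w_i|$ for all $i$.

A faithful quantizer is sign-preserving. Rounding each coordinate to the nearest point of its own grid is faithful whenever every grid contains zero. This includes asymmetric grids, mixed precision and the rescaled grids of AWQ (Lin et al., 2024).

Our running example is INT$b$, for $b\ge2$. Put $m=2^{b-1}-1$. Tensor-wise INT$b$ rounds each entry to the nearest multiple of $\|\mathbf w\|_\infty/m$, with midpoints rounded away from zero. It has all three properties. Block-wise INT$b$ does the same on each block of a partition. It is faithful but need not be order-preserving.

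### 3.2 Sparsity

The coordinates are divided into groups, each with a positive quota. Magnitude-based sparsification $\overline{\mathbf S}$ keeps exactly that many entries of largest magnitude in each group. Tensor-wise sparsity has one group with quota $k$, and 2:4 sparsity has groups of four with quota two.

Our inequalities hold however ties are broken. In examples, the smaller index is kept. Exact quotas agree with the one-for-one exchanges in the proof of Anonymous (n.d.). Deleting all tied entries would compare the two orders at different sparsities.

For $A\subseteq[d]$, let $\mathbf v_A$ equal $\mathbf v$ on $A$ and zero elsewhere. Throughout, $I$ is the set kept from $\mathbf w$ and $J$ is the set kept from $\mathbf q$. We call the quantizer *consistent* at $\mathbf w$ if
$$\overline{\mathbf Q}(\mathbf w_I)=\mathbf q_I .$$
Any coordinate-wise quantizer with frozen parameters that fixes zero is consistent. Max-scaled rounding is also consistent when each block lies inside a group or is a union of groups. In that case every block either vanishes or keeps an entry of maximal magnitude, and hence keeps its scale.

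### 3.3 Objective

At the tensor level we compare
$$E_{S\to Q}=\|\mathbf w-\overline{\mathbf Q}(\overline{\mathbf S}(\mathbf w))\|_p,\qquad E_{Q\to S}=\|\mathbf w-\overline{\mathbf S}(\overline{\mathbf Q}(\mathbf w))\|_p=\|\mathbf w-\mathbf q_J\|_p .$$
At the model level, let $\mathbf H$ be the Hessian of the loss at a minimizer $\mathbf w$. We write $\Delta_{S\to Q}$ and $\Delta_{Q\to S}$ for the values of $\frac12(\hat{\mathbf w}-\mathbf w)^{\mathsf T}\mathbf H(\hat{\mathbf w}-\mathbf w)$ at the two compressed vectors $\hat{\mathbf w}$. For a smooth loss, these are the changes in loss up to third-order terms.

## 4 TENSOR-LEVEL ANALYSIS

Define
$$\Gamma_p=\max_{s,t\ge0,\ (s,t)\ne0}\frac{\|(s+2t,\ t)\|_p}{\|(s,\ t)\|_p}.\tag{1}$$
This is the $L_p$ operator norm of $\begin{pmatrix}1&2\\0&1\end{pmatrix}$. It is at most $3$, with $\Gamma_1=\Gamma_\infty=3$ and $\Gamma_2=1+\sqrt2$.

**Theorem 1.** *Let $p\in[1,\infty]$, let $\overline{\mathbf S}$ be magnitude-based, and let $\overline{\mathbf Q}$ be consistent at $\mathbf w$.*

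*(a) If $\overline{\mathbf Q}$ is faithful, then $E_{Q\to S}\le\Gamma_p\,E_{S\to Q}$.*

*(b) If $\overline{\mathbf Q}$ is sign-preserving and order-preserving, then $E_{S\to Q}\le E_{Q\to S}$.*

*(c) If $\overline{\mathbf Q}$ is sign-preserving, then $E_{S\to Q}\le2^{1/p}E_{Q\to S}$. If also $|q_i|\ge(1-\theta)|w_i|$ for all $i\in I$, where $\theta\in[0,1]$, the factor improves to $\|(1,\theta)\|_p$.*

*(d) With no further assumption, $E_{S\to Q}\le\Gamma_p\,E_{Q\to S}$.*

*Every constant is optimal for every $p$. The constant in (a) is already optimal for tensor-wise INT$b$, for each $b\ge3$ and $2\le k<d$. The constant $2^{1/p}$ is already optimal for block-wise INT$b$. Without consistency, (a)–(d) hold with the QAS error $\|\mathbf w-\mathbf q_I\|_p$ in place of $E_{S\to Q}$.*

Part (b) contains Theorem 1 of Anonymous (n.d.), and under the hypotheses of that theorem part (a) applies as well. The proof is in Appendix A.

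### 4.1 Proof Sketch

Match each coordinate $i$ kept only by $\mathbf S\to\mathbf Q$ with a coordinate $j$ kept only by $\mathbf Q\to\mathbf S$. Then $|w_i|\ge|w_j|$ and $|q_i|\le|q_j|$. A faithful quantizer at most doubles a magnitude, so
$$|w_i|\le|w_i-q_i|+2|w_j| .$$
The left side is an error paid by $\mathbf Q\to\mathbf S$, and both terms on the right are errors paid by $\mathbf S\to\mathbf Q$. This produces the map in (1). The other parts follow from similar inequalities on one pair.

### 4.2 Implications

Table 1 lists the exact extremes. The worst-case price of quantizing first is the same at 8 bits as at 3 bits.

**Table 1: Extremes of $E_{Q\to S}/E_{S\to Q}$. The first four rows assume consistency.**

| Quantizer | Infimum | Supremum | Values at $p=2$ |
|---|---|---|---|
| Tensor-wise INT$b$, $b\ge3$ | $1$ | $\Gamma_p$ | $1,\ 2.414$ |
| Faithful, including block-wise INT$b$ | $2^{-1/p}$ | $\Gamma_p$ | $0.707,\ 2.414$ |
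| Sign-preserving | $2^{-1/p}$ | $\infty$ | $0.707,\ \infty$ |
| Arbitrary | $1/\Gamma_p$ | $\infty$ | $0.414,\ \infty$ |
| Refitted codebook (Theorem 2) | $2^{-1/p}$ | $\Lambda_p$ | $0.707,\ 2.530$ |

With block-wise scales, the preference for $\mathbf S\to\mathbf Q$ can fail for every finite $p$. A large failure requires keeping a weight that then rounds to zero. If INT$b$ rounds no weight in $I$ to zero, we may take $\theta=1/3$, and $\mathbf S\to\mathbf Q$ loses at most a factor $\sqrt{10}/3<1.055$ in $L_2$. In $L_\infty$, the preference holds for every consistent sign-preserving quantizer.

### 4.3 Necessary Conditions

Part (a) fails without faithfulness. If $\mathbf w=(\eta,1)$ is rounded up to $\mathbf q=(1,1)$ and $k=1$, then $E_{S\to Q}=\eta$ while $E_{Q\to S}\ge1$.

Rounding to nearest is not needed for (b), which also covers truncation and dead zones. The counterexample in Appendix D of Anonymous (n.d.) redraws the rounding after pruning, so the property it violates is consistency.

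Consistency also fails when scales or codebooks are chosen to minimize the error, since they are then refitted to the pruned tensor. Sharp bounds still exist in that case. Let
$$\Lambda_p=\max\big\{\|(1+u+v,\ v)\|_p:\ u,v\ge0,\ u^p+v^p\le1\big\}.$$

**Theorem 2.** *Let $1\le p<\infty$. Let $\mathcal C\subseteq\mathbb R^d$ be a nonempty closed set such that $\mathbf z_A\in\mathcal C$ whenever $\mathbf z\in\mathcal C$ and $A\subseteq[d]$. If $\overline{\mathbf Q}$ returns an $L_p$-nearest point of $\mathcal C$, then*
$$2^{-1/p}E_{S\to Q}\le E_{Q\to S}\le\Lambda_pE_{S\to Q}.$$
*Both constants are optimal over this class, and $\Lambda_2=\sqrt{32/5}$.*

For example, $\mathcal C$ can be the union of all block-wise grids over all choices of scales. The proof is in Appendix B.

### 4.4 Limitations

These are worst-case constants, and a typical tensor may have a ratio much closer to one. For AdaRound (Nagel et al., 2020) and GPTQ (Frantar et al., 2023), Theorem 1 compares $\mathbf Q\to\mathbf S$ with QAS. It does not cover a second run of those algorithms on the pruned weights. Finally, $L_p$ norms ignore the curvature of the loss, which we consider next.

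## 5 MODEL-LEVEL ANALYSIS

Optimal Brain Damage (OBD; LeCun et al., 1989) keeps the entries of $\mathbf v$ with the largest scores $h_{ii}v_i^2$. Both orders use the Hessian at $\mathbf w$.

**Theorem 3.** *(a) Let $\mathbf H$ be positive definite with condition number $\kappa$. For tensor-wise INT$b$ and magnitude-based sparsification,*
$$\kappa^{-1}\Delta_{S\to Q}\le\Delta_{Q\to S}\le(3+2\sqrt2)\,\kappa\,\Delta_{S\to Q}.$$
*Both constants are optimal for each $\kappa\ge1$ and $b\ge3$.*

*(b) Let $\mathbf H$ be diagonal and positive definite. For rounding to nearest on $\delta\mathbb Z$ and OBD sparsification,*
$$\tfrac12\Delta_{S\to Q}\le\Delta_{Q\to S}\le(3+2\sqrt2)\,\Delta_{S\to Q}.$$
*Both constants are optimal for each $\delta>0$.*

Anonymous (n.d.) argues informally that either order might win for a general Hessian. Part (a) confirms this at every condition number above one and gives the largest possible margins. Part (b) treats the setting of their Theorem 3 without requiring a fine grid, and its constants do not depend on $\kappa$. The proof is in Appendix C.

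## 6 THE COST OF QUANTIZATION-AWARE SPARSIFICATION

We now ask whether a better algorithm can close the gap in Theorem 1(a). In this section, quantization is tensor-wise INT$b$ and sparsity is tensor-wise. The error of a random output $\mathbf z$ means $(\mathbb E\|\mathbf w-\mathbf z\|_p^p)^{1/p}$, or $\mathbb E\|\mathbf w-\mathbf z\|_\infty$ when $p=\infty$.

### 6.1 Using Only the Quantized Weights

A *blind rule* receives $\mathbf q$ and $k$, and returns any vector on the same grid with at most $k$ nonzero entries. Its *ratio* is the least $C$ such that its error is at most $C\,E_{S\to Q}$ for all $d$, $k$ and $\mathbf w$.

**Theorem 4.** *Let $b\ge3$. The least ratio of a deterministic blind rule is $\Gamma_p$. For $p<\infty$, the least ratio of a randomized blind rule is*
$$(1+\beta_p)^{1/p},\qquad\beta_p=\max_{0\le s\le1}\frac{(2+s)^p-s^p}{(1+s^{p/2})^2},$$
*and magnitude pruning with uniformly random tie-breaking attains it. For $p\le2$ we have $\beta_p=2^p$.*

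In $L_2$, randomization therefore lowers the ratio only from $1+\sqrt2$ to $\sqrt5$. Any further gain requires more information about $\mathbf w$. The proof is in Appendix D.

### 6.2 Storing Additional Bits

The scale is stored separately, so we normalize the step to $1$, that is, $\|\mathbf w\|_\infty=m$. Let $E_k$ be the error of $\mathbf S\to\mathbf Q$ with quota $k$.

An *$\varepsilon$-code* encodes $\mathbf w$ as one of $N$ messages, without knowing $k$. Given the message and any $k\in[d]$, the decoder must return $\mathbf z\in\mathbb Z^d$ with at most $k$ nonzero entries and error at most $(1+\varepsilon)E_k$. The *rate* is $d^{-1}\log_2N$ bits per weight. Let $R_{\rm total}$ be the least rate of such a code. Let $R_{\rm side}$ be the least rate when the decoder also receives $\mathbf q$ for free.

**Theorem 5.** *Let $p\in[1,\infty]$, $0<\varepsilon\le1$ and $d\ge b\ge2$. Put $K=\min\{\sqrt{p/\varepsilon},\,1/\varepsilon\}$. Then*
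$$R_{\rm side}=\log_2\min\{K,d\}+O(1),\qquad R_{\rm total}=\max\big\{b,\ \log_2\min\{bK,d\}\big\}+O(1),$$
*where the $O(1)$ terms are bounded in absolute value by a universal constant. The upper bounds use deterministic codes whose decoders only mask $\mathbf q$. The lower bounds hold even with shared randomness.*

The proof is in Appendix E. The encoder labels each weight by a rounded logarithm of the product of two numbers: its magnitude, and the norm of the sorted weights up to it. Weights with the same label are close in magnitude, and together they carry a small share of the pruning error. The excess error is the product of these two small quantities, which explains the square root. For the lower bound, we show that good masks at all sparsity levels reveal an approximate ranking of the weights.

### 6.3 Takeaways

Letting $\varepsilon\to0$ shows that matching $\mathbf S\to\mathbf Q$ exactly needs $\log_2d-O(1)$ extra bits per weight. The full ranking suggested by Anonymous (n.d.) is thus essentially optimal for that goal.

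Any positive tolerance removes the growth in $d$. For large tensors the cost is $\frac12\log_2(1/\varepsilon)+O(1)$ in $L_2$, and $\log_2(1/\varepsilon)+O(1)$ in $L_\infty$. If the format itself may be redesigned, $b+O(1)$ bits per weight in total already achieve $\varepsilon=2b^24^{-b}$ in $L_2$. We have not optimized the additive constants, which amount to several bits.

## 7 CONCLUSION

We have determined how far apart the two orders of quantization and sparsification can be. For rounding to nearest on fixed grids containing zero, quantizing first can lose a factor $1+\sqrt2$ in $L_2$, and sparsifying first can lose a factor $\sqrt2$. No pruning rule removes the first loss from the quantized weights alone, and Theorem 5 gives the storage needed to reduce it to any prescribed level. We leave open the corresponding constants for error-compensating quantizers that are run again after pruning.

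## REFERENCES

Anonymous. Towards a unified theory of quantization and sparsity. Manuscript under double-blind review, n.d.

A. Beck and N. Hallak. On the minimization over sparse symmetric sets: projections, optimality conditions, and algorithms. *Mathematics of Operations Research*, 41(1):196–223, 2016.

G. Cormode, F. Korn, S. Muthukrishnan, and D. Srivastava. Effective computation of biased quantiles over data streams. In *ICDE*, 2005.

S. Foucart. Hard thresholding pursuit: an algorithm for compressive sensing. *SIAM Journal on Numerical Analysis*, 49(6), 2011.

E. Frantar, S. Ashkboos, T. Hoefler, and D. Alistarh. GPTQ: Accurate post-training quantization for generative pre-trained transformers, 2023. arXiv:2210.17323.

S. B. Harma et al. Effective interplay between sparsity and quantization: from theory to practice. In *ICLR*, 2025. arXiv:2405.20935.

M. Kim, J. Choi, H. Yang, J. Kim, J. Song, and U Kang. Prune-then-quantize or quantize-then-prune? Understanding the impact of compression order in joint model compression, 2026. arXiv:2603.18426.

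Y. LeCun, J. Denker, and S. Solla. Optimal brain damage. In *Advances in Neural Information Processing Systems*, 1989.

J. Lin et al. AWQ: Activation-aware weight quantization for LLM compression and acceleration, 2024. arXiv:2306.00978.

M. Nagel, R. A. Amjad, M. van Baalen, C. Louizos, and T. Blankevoort. Up or down? Adaptive rounding for post-training quantization, 2020. arXiv:2004.10568.

J. Shen and P. Li. A tight bound of hard thresholding. *Journal of Machine Learning Research*, 18, 2018. arXiv:1605.01656.

D. Wang, A. Mazumdar, and G. W. Wornell. Compression in the space of permutations. *IEEE Transactions on Information Theory*, 61(12), 2015. arXiv:1406.7435.

## A PROOF OF THEOREM 1

### A.1 Preliminaries

In all appendices, $x_i=|w_i|$, $c_i=|q_i|$ and $\rho_i=|w_i-q_i|$. We call $c_i$ the *level* of $i$. For finite $p$, put $g_i=x_i^p-\rho_i^p$. Then for every $A\subseteq[d]$,
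$$\|\mathbf w-\mathbf q_A\|_p^p=\|\mathbf w-\mathbf q\|_p^p+\sum_{i\notin A}g_i.\tag{2}$$
If $\mathbf q$ is obtained by rounding to nearest, and $\mathbf z$ is any grid vector that vanishes on $Z$, then
$$\|\mathbf w-\mathbf z\|_p^p\ge\|\mathbf w-\mathbf q\|_p^p+\sum_{i\in Z}g_i.\tag{3}$$

For $c\ge0$, the function $\phi_c(x)=x^p-|x-c|^p$ is nondecreasing on $[0,\infty)$. This is clear for $x\le c$, and for $x>c$ its derivative is $p(x^{p-1}-(x-c)^{p-1})\ge0$. For a sign-preserving quantizer, $\rho_i=|x_i-c_i|$ and $g_i=\phi_{c_i}(x_i)$.

### A.2 The Inequalities

We compare $\|\mathbf w-\mathbf q_I\|_p$ with $\|\mathbf w-\mathbf q_J\|_p$. Consistency is used only to identify the former with $E_{S\to Q}$.

Within each group, $I\setminus J$ and $J\setminus I$ have the same size. Match them arbitrarily. Each pair $(i,j)$, with $i\in I\setminus J$ and $j\in J\setminus I$, satisfies
$$x_i\ge x_j,\qquad c_i\le c_j.\tag{4}$$
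On this pair, the absolute errors of $\mathbf q_I$ are $(\rho_i,x_j)$ and those of $\mathbf q_J$ are $(x_i,\rho_j)$. On unmatched coordinates the errors coincide. All our constants are at least one, so it suffices to prove each inequality on one pair.

*(a)* Faithfulness gives $\rho_j\le x_j$ and $c_j\le2x_j$. Hence $x_i\le\rho_i+c_i\le\rho_i+2x_j$, and
$$\|(x_i,\rho_j)\|_p\le\|(\rho_i+2x_j,\ x_j)\|_p\le\Gamma_p\|(\rho_i,x_j)\|_p .$$

*(b)* Order preservation and (4) force $c_i=c_j=c$. The inequality $\phi_c(x_j)\le\phi_c(x_i)$ rearranges to $\rho_i^p+x_j^p\le x_i^p+\rho_j^p$. The case $p=\infty$ follows by taking limits. (Similar exchanges underlie sparse projections onto symmetric sets; see Beck & Hallak, 2016.)

*(c)* The value $\theta=1$ is always admissible, so we prove the refined statement. If $c_i\le x_i$, then $\rho_i\le\theta x_i$, and
$$\|(\rho_i,x_j)\|_p\le\|(\theta,1)\|_p\,x_i\le\|(1,\theta)\|_p\,\|(x_i,\rho_j)\|_p .$$
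If $c_i>x_i$, then (4) gives $\rho_i=c_i-x_i\le c_j-x_j\le\rho_j$. Together with $x_j\le x_i$, this gives the inequality with constant one.

*(d)* By (4), $\rho_i\le x_i+c_j\le x_i+x_j+\rho_j\le\rho_j+2x_i$. Hence
$$\|(\rho_i,x_j)\|_p\le\|(\rho_j+2x_i,\ x_i)\|_p\le\Gamma_p\|(\rho_j,x_i)\|_p .$$

### A.3 Sharpness

If $s>t$, exchanging $s$ and $t$ in (1) increases both entries of the numerator and preserves the denominator. By homogeneity and continuity,
$$\Gamma_p=\sup_{0\le s<1}\frac{\|(2+s,1)\|_p}{\|(s,1)\|_p}.\tag{5}$$

*(a)* Let $b\ge3$, $k=2$ and $0\le s<1$. Take $\mathbf w=(2m,1,2+s)$. The step is $2$ and $\mathbf q=(2m,2,2)$, so
$$\mathbf w-\mathbf q_I=(0,1,s),\qquad\mathbf w-\mathbf q_J=(0,-1,2+s).\tag{6}$$
Now apply (5). For other $k$ and $d$, append $k-2$ copies of $2m$ and $d-k-1$ zeros.

*(b)* Equality holds when $\mathbf q=\mathbf w$. This also settles $\theta=0$ in (c).

*(c)* For $0<\eta<\theta$ and $k=1$, take $\mathbf w=(1,1-\eta)$ and $\mathbf q=(1-\theta,1-\eta)$. A coordinate-wise quantizer fixing zero realizes this pair. Then $E_{S\to Q}=\|(\theta,1-\eta)\|_p$ and $E_{Q\to S}=1$. Let $\eta\to0$.

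For block-wise INT$b$, take the two blocks $(m,a)$ and $(a',0)$ with $0<a'<a<\frac12$, and tensor-wise quota $k=2$. They quantize to $(m,0)$ and $(a',0)$. Thus $E_{S\to Q}=\|(a,a')\|_p$ and $E_{Q\to S}=a$. Let $a'\to a$.

*(d)* Take $k=1$, $\mathbf w=(1+\eta,1)$ and $\mathbf q=(-1-s,\ 1+s+\eta)$ with $\eta>0$. Then $E_{S\to Q}=\|(2+s+\eta,1)\|_p$ and $E_{Q\to S}=\|(1+\eta,s+\eta)\|_p$. Let $\eta\to0$ and apply (5). ∎

## B PROOF OF THEOREM 2

Write $E=E_{S\to Q}$ and $\mathbf z=\overline{\mathbf Q}(\mathbf w_I)$. Zeroing a coordinate of a nearest point cannot reduce its distance, so $\overline{\mathbf Q}$ is faithful at every input. In particular, $\mathbf z$ vanishes off $I$, and
$$E^p=\|\mathbf w_I-\mathbf z\|_p^p+\|\mathbf w_{I^c}\|_p^p .$$
Since $\mathbf q_I\in\mathcal C$, this is at most $\|\mathbf w-\mathbf q_I\|_p^p$. The QAS form of Theorem 1(c) now gives the left inequality.

For the right inequality, put $u=\|(\mathbf w-\mathbf q)_I\|_p$ and $v=\|(\mathbf w-\mathbf q)_{J\setminus I}\|_p$. Because $\mathbf z\in\mathcal C$, we have $u^p+v^p\le\|\mathbf w-\mathbf q\|_p^p\le E^p$. The absolute error of $\mathbf q_J$ at a coordinate $i\notin J\setminus I$ is

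- $\rho_i$, if $i\in I\cap J$;
- $x_i$, if $i\notin I\cup J$;
- $x_i\le x_j+\rho_i+\rho_j$, if $i\in I\setminus J$ is matched with $j$ as in (4).

By Minkowski's inequality, these errors together have norm at most $\|\mathbf w_{I^c}\|_p+u+v\le E+u+v$. The errors on $J\setminus I$ have norm $v$. Therefore $E_{Q\to S}\le\|(E+u+v,\ v)\|_p\le\Lambda_pE$.

*Sharpness.* Take $k=1$. For the left inequality, let $\mathcal C=\{0\}\times\{0,1\}$ and $\mathbf w=(1+\eta,1)$. Then $E=\|(1+\eta,1)\|_p$ and $E_{Q\to S}=1+\eta$. Let $\eta\downarrow0$.

For the right inequality, let $u,v>0$ with $u^p+v^p<1$, and put $a=1+u+v$. Take $\mathbf w=(1,a)$ and
$$\mathcal C=\{0,\pm(1+v)\}^2\cup\{0,\pm a\}^2 .$$
The point $(1+v,1+v)$ is at distance less than $1$ from $\mathbf w$. So every nearest point has two positive entries, and $\mathbf q=(c,c)$ with $c\ge1+v$. Hence $E_{Q\to S}\ge\|(v,a)\|_p$. On the other hand, $(0,a)\in\mathcal C$ gives $E=1$. The supremum of $\|(v,a)\|_p$ over such $u,v$ is $\Lambda_p$.

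*The case $p=2$.* By Cauchy–Schwarz,
$$(1+u+v)^2\le\left(1+\tfrac35+\tfrac45\right)\left(1+\tfrac53u^2+\tfrac54v^2\right)=\tfrac{12}5+4u^2+3v^2 .$$
Adding $v^2$ gives $\Lambda_2^2\le32/5$, with equality at $(u,v)=(\frac35,\frac45)$. ∎

## C PROOF OF THEOREM 3

*(a)* Theorem 1(a) and (b) with $p=2$ give $E_{S\to Q}^2\le E_{Q\to S}^2\le(3+2\sqrt2)E_{S\to Q}^2$. Bounding each quadratic form by the extreme eigenvalues of $\mathbf H$ proves the inequalities.

For sharpness on the right, take $s=\sqrt2-1$ in (6). The two error vectors have squared norms $4-2\sqrt2$ and $4+2\sqrt2$, whose ratio is $3+2\sqrt2$. They are orthogonal, since $s(2+s)=1$. Let $\mathbf H$ have eigenvalue $\kappa$ on the second vector and eigenvalue $1$ on its orthogonal complement.

For sharpness on the left, take $\mathbf w=(2m,2,2+\eta)$, $k=2$ and $\mathbf H=\operatorname{diag}(1,\kappa,1)$. The error vectors of $\mathbf S\to\mathbf Q$ and $\mathbf Q\to\mathbf S$ are $(0,2,\eta)$ and $(0,0,2+\eta)$. The ratio tends to $1/\kappa$ as $\eta\downarrow0$.

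*(b)* Rounding on a fixed grid is consistent. Replace $w_i$ and $q_i$ by $\sqrt{h_{ii}}\,w_i$ and $\sqrt{h_{ii}}\,q_i$. This preserves faithfulness, turns OBD into magnitude pruning, and turns $2\Delta$ into squared $L_2$ error. Theorem 1(a) and (c) give the inequalities.

Example (6), rescaled to step $\delta$ and with $\mathbf H$ the identity, shows sharpness on the right. On the left, take $\mathbf w=(\delta/4,\delta)$, $k=1$ and $\mathbf H=\operatorname{diag}(16(1+\eta),1)$. Then $\mathbf q=(0,\delta)$, $2\Delta_{S\to Q}=(2+\eta)\delta^2$ and $2\Delta_{Q\to S}=(1+\eta)\delta^2$. Let $\eta\downarrow0$. ∎

## D PROOF OF THEOREM 4

*Deterministic rules.* Theorem 1(a) gives the upper bound. For the lower bound, give the rule $\mathbf q=(2m,2,2)$ and $k=2$. Its output has a zero at some position. For $0\le s<1$, choose $\mathbf w$ from $(2m,1,2+s)$ and $(2m,2+s,1)$ so that the entry $1$ is not at that position. The error is at least $2+s$ at the zero. It is at least $1$ at the entry $1$, since the grid consists of even integers. As $E_{S\to Q}=\|(s,1)\|_p$, (5) applies.

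*Randomized upper bound.* For all $s,t\ge0$,
$$(s+2t)^p-s^p\le\beta_p\,(s^{p/2}+t^{p/2})^2.\tag{7}$$
For $s\le t$ this follows from the definition by homogeneity. For $s>t$, exchanging $s$ and $t$ increases the left side and preserves the right side.

Let $c$ be the $k$th largest level, and let $C$ be the set of coordinates at level $c$, with $n=|C|$. By order preservation, both $I$ and $J$ contain every coordinate above level $c$ and none below it. Put $A=C\cap I$, $P=C\setminus I$ and $\alpha=|P|/n$. If $A$ or $P$ is empty, then $J=I$. Otherwise, random tie-breaking prunes each member of $C$ with probability $\alpha$, and (2) gives
$$\mathbb E\,E_{Q\to S}^p-E_{S\to Q}^p=\alpha\sum_{i\in C}g_i-\sum_{j\in P}g_j=\frac1n\sum_{i\in A,\,j\in P}(g_i-g_j).$$
Faithfulness gives $g_j\ge0$ and $x_i\le\rho_i+c\le\rho_i+2x_j$. By (7), each summand is at most $\beta_p(\rho_i^{p/2}+x_j^{p/2})^2$. By Cauchy–Schwarz,
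$$\frac1n\sum_{i,j}(\rho_i^{p/2}+x_j^{p/2})^2\le\frac1n\sum_{i,j}\left(\frac{\rho_i^p}{\alpha}+\frac{x_j^p}{1-\alpha}\right)=\sum_{i\in A}\rho_i^p+\sum_{j\in P}x_j^p\le E_{S\to Q}^p .$$
Hence $\mathbb E\,E_{Q\to S}^p\le(1+\beta_p)E_{S\to Q}^p$.

*Randomized lower bound.* Fix $s\in(0,1)$, a rational $\alpha\in(0,1)$, and $n$ with $\alpha n$ an integer. Let $\mathbf w$ consist of $2m$ followed by a uniformly random arrangement of $\alpha n$ copies of $1$ and $(1-\alpha)n$ copies of $2+s$. Put $k=1+(1-\alpha)n$. Every arrangement has $\mathbf q=(2m,2,\dots,2)$ and
$$E_{S\to Q}^p=\|\mathbf w-\mathbf q\|_p^p=n\big(\alpha+(1-\alpha)s^p\big).$$
A blind rule outputs at least $\alpha n$ zeros, at positions independent of the arrangement. Every position has $\mathbb Eg_i\ge(1-\alpha)((2+s)^p-s^p)$. By (3), on some arrangement the $p$th power of the ratio is at least
$$1+\frac{(2+s)^p-s^p}{(1-\alpha)^{-1}+s^p/\alpha}.$$
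As $\alpha\to s^{p/2}/(1+s^{p/2})$, the denominator tends to $(1+s^{p/2})^2$. Take the supremum over $s$.

Finally, for $p\le2$ and $s\le1$ we have $(2+s)^p\le2^p(1+s/2)^2\le2^p(1+s^{p/2})^2$. So $\beta_p=2^p$, attained at $s=0$. ∎

## E PROOF OF THEOREM 5

We use one counting fact. The number of vectors in $\mathbb Z_{\ge0}^n$ with mean at most $\mu$ is
$$\binom{\lfloor\mu n\rfloor+n}{n}\le\big(e(1+\mu)\big)^n.\tag{8}$$

### E.1 Upper Bounds

**Labels.** Put $M=8K$. For a list $0<y_1\le\dots\le y_n$, define
$$T_r=\|(y_1,\dots,y_r)\|_p,\qquad\ell_r=\left\lfloor M\ln\frac{y_nT_n}{y_rT_r}\right\rfloor .$$
The labels are nonnegative and nonincreasing. Since $y_r$ and $T_r$ are both nondecreasing,
$$r\le s\ \text{ and }\ \ell_r=\ell_s\quad\Longrightarrow\quad y_s\le e^{1/M}y_r\ \text{ and }\ T_s\le e^{1/M}T_r.\tag{9}$$
Also $T_n/T_r\le(n/r)(y_n/y_1)$ and $\sum_r\ln(n/r)\le n$. Therefore
$$\frac1n\sum_r\ell_r\le M\big(2\ln(y_n/y_1)+1\big).\tag{10}$$

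The encoder sorts the coordinates by increasing magnitude. For $R_{\rm side}$, it labels each nonzero level as a separate list. For $R_{\rm total}$, it labels all coordinates of nonzero level as one list. Coordinates of level zero get label zero.

**Decoding.** A *bucket* is the set of coordinates with a given level and label. Buckets are intervals of the sorted order. A decoder that knows $\mathbf q$ and the labels can order them, by increasing level and then by decreasing label. It deletes $d-k$ entries of $\mathbf q$ by removing whole buckets from the bottom and finishing arbitrarily inside one bucket. Call the result $\mathbf z$.

**Accuracy.** We may take $I$ to be the last $k$ coordinates in sorted order, since $E_k$ does not depend on tie-breaking. The decoder's mask differs from $I$ inside at most one bucket. If the masks agree, or if this bucket has level zero, then $\mathbf z=\mathbf q_I$.

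Otherwise, let the bucket have level $c\ge1$ and occupy positions $u,\dots,v$ of its list. From this list, $\mathbf S\to\mathbf Q$ prunes $y_1,\dots,y_j$ for some $u\le j<v$. Hence $E_k\ge T_j$.

If $p=\infty$, each coordinate of the bucket has error at most $y_v\le e^{1/M}y_j\le(1+\varepsilon)E_k$, and the other errors are unchanged.

Let $p<\infty$ and $\tau=p/M$. Match each wrongly pruned $y_s$, where $j<s\le v$, with a wrongly kept $y_r$, where $u\le r\le j$. On $[y_r,y_s]$ we have $|x-c|\le x$, so $\phi_c$ is Lipschitz there with constant $2py_s^{p-1}$. By (9), $y_s-y_r\le y_s/M$. Thus $\phi_c(y_s)-\phi_c(y_r)\le2\tau y_s^p$. Summing over the pairs and using (2) and (9),
$$\|\mathbf w-\mathbf z\|_p^p-E_k^p\le2\tau\,(T_v^p-T_j^p)\le2\tau(e^\tau-1)\,E_k^p .$$
The quantity $1+2\tau(e^\tau-1)$ is at most $1+4\tau^2$ for $\tau\le1$, and at most $2\tau e^\tau\le e^{2\tau}$ for $\tau\ge1$. Consequently
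$$\ln\frac{\|\mathbf w-\mathbf z\|_p}{E_k}\le\frac4p\min\{\tau,\tau^2\}=\min\left\{\frac1{2K},\ \frac p{16K^2}\right\}\le\frac\varepsilon2\le\ln(1+\varepsilon).$$

**Side rate.** Magnitudes at one nonzero level differ by a factor of at most $3$. By (10), the mean label is at most $26K$. Since $K\ge1$, (8) gives $N\le(27eK)^d$. Alternatively, sending the sorting permutation reproduces $\mathbf q_I$ with $N\le d^d$. The better of these two codes proves the upper bound on $R_{\rm side}$.

**Total rate.** Sending the signs, the sorting permutation and the sorted list of levels reproduces $\mathbf q_I$ with
$$N\le2^d\,d!\binom{m+d}{d}\le\big(2(m+d)\big)^d .$$
This suffices if $d\le m$ or $d\le bK$.

Otherwise, send three items:

1. the sign pattern of $\mathbf q$, in $\{-1,0,1\}^d$;
2. the sorted list of levels, for which there are $\binom{m+d}{d}\le4^d$ choices;
3. the integers $\sigma_i=\ell_i+m-c_i$ for $c_i\ge1$, where $\ell_i$ is the label of coordinate $i$, with $\sigma_i=0$ for $c_i=0$.

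Along the sorted nonzero coordinates, $\sigma$ is nonincreasing, and it drops strictly whenever the level rises. The decoder matches their $\sigma$ values in decreasing order with the nonzero levels in increasing order. This recovers every $c_i$, and hence $\mathbf q$ and the labels.

The labeled magnitudes lie in $[\frac12,m]$. By (10), the mean of $\sigma$ is at most $m+8K(2b\ln2+1)\le m+16bK$. Thus $N\le\big(12e(1+m+16bK)\big)^d$, which proves the upper bound on $R_{\rm total}$.

### E.2 Lower Bounds

Fix integers $1\le m_0\le m_1\le m$, and put
$$U=\bigcup_{c=m_0}^{m_1}\left[c-\tfrac14,\ c\right],\qquad\lambda=\int_U\frac{dx}x,\qquad n=d-1 .$$
Choose $y_1<\dots<y_n$ in $U$ with $\int_{U\cap[0,y_r]}dx/x=\lambda r/n$. For a permutation $\pi$ of $[n]$, let
$$\mathbf w^\pi=(y_{\pi(1)},\dots,y_{\pi(n)},m).$$

**Lemma 6.** *Suppose $\lambda\le4m_0-2$. Every $\varepsilon$-code for the tensors $\mathbf w^\pi$, even with shared randomness, has rate at least $\log_2\min\{d,\lambda K\}-O(1)$.*

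*Proof.* For $j\in[n]$, the output $\mathbf z$ at quota $d-j$ has at least $j$ zeros. Select the first $j$. If coordinate $d$ is selected, replace it by the first unselected coordinate in $[n]$. This gives a set $Z_j\subseteq[n]$ of size $j$ that depends only on the message and the randomness. Let
$$t_j=\big|\{i\in Z_j:\pi(i)>j\}\big| .$$
We first show that, for every $\pi$ and $j$,
$$\mathbb E\,t_j\le\frac{3n}{\lambda K}.\tag{11}$$

*Case 1: $p=\infty$.* Rounding errors are at most $\frac14$, so $E_{d-j}=y_j$. The output has a zero at a weight of size at least $y_{j+t_j}$, and $y_{j+t_j}\ge y_je^{\lambda t_j/n}\ge y_j(1+\lambda t_j/n)$. Hence $\mathbb Et_j\le\varepsilon n/\lambda=n/(\lambda K)$.

*Case 2: $p<\infty$.* Let $g(x)=x^p-\operatorname{dist}(x,\mathbb Z)^p$. It is nondecreasing on $[0,\infty)$, being the maximum of $\phi_c$ over integers $c\ge0$. Inside each interval of $U$, we have $g>0$ and $g'(x)\ge px^{p-1}\ge p\,g(x)/x$. With $G_r=g(y_r)$ and $\gamma=p\lambda/n$, integration gives
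$$G_s\ge e^{\gamma(s-r)}G_r\qquad(s\ge r).\tag{12}$$
By Bernoulli's inequality and the hypothesis on $\lambda$,
$$G_1\ge4^{-p}\big((4m_0-1)^p-1\big)\ge4^{-p}p\,(4m_0-2)\ge4^{-p}p\lambda .$$
Thus $\|\mathbf w^\pi-\mathbf q\|_p^p\le n4^{-p}\le G_1/\gamma$. By (2), (12) and $1-e^{-\gamma}\le\gamma$,
$$E_{d-j}^p=\|\mathbf w^\pi-\mathbf q\|_p^p+\sum_{r\le j}G_r\le\frac{2G_j}{1-e^{-\gamma}}.\tag{13}$$

Since $g(m)\ge G_n$, inequality (3) remains valid with $Z=Z_j$ even if coordinate $d$ was replaced. The set $\pi(Z_j)$ contains $t_j$ distinct ranks above $j$ and omits $t_j$ ranks at or below $j$. Put $\psi(x)=e^x-1-x$. Then
$$\|\mathbf w^\pi-\mathbf z\|_p^p-E_{d-j}^p\ \ge\ \sum_{s=1}^{t_j}(G_{j+s}-G_j)\ \ge\ G_j\sum_{s=1}^{t_j}(e^{\gamma s}-1)\ \ge\ \frac{G_j\,\psi(\gamma t_j)}{1-e^{-\gamma}} .$$
The last step uses $(1-e^{-\gamma})\sum_{s=1}^te^{\gamma s}=e^{\gamma t}-1$ and $1-e^{-\gamma}\le\gamma$. Combining this with (13), the guarantee of the code and Jensen's inequality, we obtain
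$$\psi(\gamma\,\mathbb Et_j)\le2\big((1+\varepsilon)^p-1\big)\le2(e^\nu-1),\qquad\nu=p\varepsilon .$$
If $\nu\le1$, then $\psi(3\sqrt\nu)\ge\frac92\nu>2(e^\nu-1)$. If $\nu\ge1$, then $\psi(3\nu)\ge7e^\nu-3e^\nu>2(e^\nu-1)$. As $\psi$ is increasing on $[0,\infty)$, it follows that $\gamma\,\mathbb Et_j\le3\max\{\sqrt\nu,\nu\}=3p/K$. This is (11).

*Counting.* Define $\hat\pi(i)=1+|\{j\in[n]:i\notin Z_j\}|$. The true rank is $\pi(i)=1+|\{j\in[n]:\pi(i)>j\}|$. For each $j$, the two conditions disagree for exactly $2t_j$ indices $i$. Hence
$$\mathbb E\|\hat\pi-\pi\|_1\le2\sum_j\mathbb Et_j\le\frac{6n^2}{\lambda K}.$$
Put $\mu=12n/(\lambda K)$. By Markov's inequality and averaging, some fixed value of the randomness gives $\|\hat\pi-\pi\|_1\le\mu n$ for at least half of all permutations. The vector $\hat\pi$ then takes at most $N$ values. By (8), each value is within distance $\mu n$ of at most $(2e(1+\mu))^n$ integer vectors. Thus $n!/2\le N(2e(1+\mu))^n$, and
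$$N^{1/n}\ge\frac{n}{4e^2(1+\mu)}\ge\frac{\min\{n,\lambda K\}}{52e^2}.$$
Since $n=d-1\ge d/2$ and $d^{-1}\log_2d\le1$, the lemma follows. ∎

**Side rate.** Take $m_0=m_1=1$, so that $\lambda=\ln(4/3)\le2$. All the tensors $\mathbf w^\pi$ have the same $\mathbf q$, so giving it to the decoder adds no information. Lemma 6 yields $R_{\rm side}\ge\log_2\min\{K,d\}-O(1)$.

**Total rate.** Take $m_0=2^{\lfloor(b-1)/2\rfloor}$ and $m_1=m$. The interval ending at $c$ contributes between $1/(4c)$ and $1/(3c)$ to $\lambda$. Since $m\le2m_0^2$,
$$\frac b{18}\le\frac{\ln2}4\left\lfloor\frac b2\right\rfloor=\frac14\ln\frac{m+1}{m_0}\le\lambda\le\frac m{3m_0}\le\frac{2m_0}3\le4m_0-2 .$$
Lemma 6 yields $R_{\rm total}\ge\log_2\min\{bK,d\}-O(1)$.

Finally, the $(2m+1)^{d-1}$ integer tensors with entries in $[-m,m]$ and last entry $m$ all have $E_d=0$. Each must be decoded exactly, with probability one. So $N\ge(2m+1)^{d-1}$, and because $d\ge b$,
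$$R_{\rm total}\ge(1-1/d)(b-1)\ge b-2 .$$
This completes the proof of Theorem 5. ∎
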